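# Generalized $k$-clustering under every symmetric norm: nearly tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Levin's clustering model an oracle gives the cost of a cluster, and this cost is monotone, zero on singletons, and subadditive on intersecting sets. We study partitions into $k$ clusters that minimize a symmetric norm of the cluster costs. For every such norm we determine, up to a factor $O(\log^3 k)$, the best approximation ratio attainable with polynomially many oracle calls. There is one explicit formula for deterministic algorithms and another for randomized ones. The algorithms run in polynomial time given oracles for the cost and the norm, and the lower bounds are unconditional.

For the $\ell_p$ norm, up to logarithmic factors, the deterministic ratio is $k^{\max\{1/p,\,1-1/p\}}$. The randomized ratio is the same for $p\ge2$, and it is $k^{2-1/p-p/2}$ for $1\le p\le2$. Thus randomization improves the exponent exactly when $p<2$. The randomized exponent equals $1/2$ at both $p=1$ and $p=2$, and rises to $2-\sqrt2$ at $p=\sqrt2$.

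Keywords: clustering, value oracles, symmetric norms, approximation algorithms.

## 1 Introduction

Let $E$ be a set of $n$ elements. Let $c$ be a function on its subsets, with $c(\emptyset)=0$, that has three properties:

1. Every singleton has cost zero.
2. $c(S')\le c(S)$ whenever $S'\subseteq S$.
3. $c(S\cup S')\le c(S)+c(S')$ whenever $S\cap S'\ne\emptyset$.

Fix $2\le k<n$ and a *symmetric norm* on $\mathbb R^k$, that is, a norm invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. We scale it so that $\|(1,0,\dots,0)\|=1$. The $k$ MIN-NORM problem asks for a partition of $E$ into clusters $S_1,\dots,S_k$, some possibly empty, that minimizes $\|(c(S_1),\dots,c(S_k))\|$. Both $c$ and the norm are given by value oracles, and arithmetic on their values takes unit time.

The model is due to Levin [10]. Apart from allowing sets of cost zero, its cost functions are the *diversities* of Bryant and Tupper [2]. Examples are the diameter of a set and the length of its shortest tour or Steiner tree. Levin considered the two extreme norms. For $\ell_\infty$ (min-max) he stated an upper bound of $2k-1$ and a lower bound of $k$. For $\ell_1$ (min-sum) with unbounded $k$, his bounds are $4k-3$ and $2$. We know of no published bounds for other norms, beyond those obtained by comparison with these two.

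Much better ratios are known for particular metric costs. Grandoni, Gupta and Yadav [7] give a $(2+\varepsilon)$-approximation for the sum of diameters. Chakrabarty and Swamy [4] give a constant factor for symmetric norms of the distances from points to centers. Herold, Kipouridis and Spoerhase [8, 9] study norms of cluster costs, and obtain $O(\log k)$ for every symmetric norm of the radii.

In the oracle setting, the closest other work is by Svitkina and Fleischer [12]. They prove matching bicriteria bounds of order $\sqrt{n/\ln n}$ for minimizing a submodular function over sets of at least a given size. Their lower bound carries over to min-sum clustering. Their algorithm relies on submodular minimization, which is unavailable here. Badanidiyuru et al. [1] prove an $n^{1-\varepsilon}$ lower bound for sketching subadditive functions with deterministic value queries.

To state our result, let $\phi(j)$ be the norm of a vector with $j$ ones and $k-j$ zeros. Extend $\phi$ linearly between consecutive integers, and put $\phi(x)=\phi(k)$ for $x>k$. With $r$ and $q$ ranging over $\{1,\dots,k\}$, define

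$$
\gamma=\min_r \phi(r)\sqrt{k/r},\qquad
\rho_D=\max_q \frac{q}{\phi(q)}\,\phi(k/q),\qquad
\rho_R=\max_q \frac{q}{\phi(q)}\min\{\phi(k/q),\gamma\}.
$$

**Theorem 1** *For every symmetric norm, the $k$ min-norm problem has a deterministic polynomial-time $O(\rho_D\log k)$-approximation algorithm. It also has a randomized polynomial-time algorithm that attains ratio $O(\rho_R\log k)$ with high probability. With polynomially many oracle calls, every deterministic algorithm has worst-case ratio $\Omega(\rho_D/\log^2k)$, and every randomized algorithm has worst-case ratio $\Omega(\rho_R/\log^2k)$. The constants do not depend on the norm.*

Substitution gives the following values, up to constant factors.

| Objective | $\rho_D$ | $\rho_R$ |
|---|---|---|
| $\ell_p$, $1\le p\le 2$ | $k^{1/p}$ | $k^{2-1/p-p/2}$ |
| $\ell_p$, $2\le p\le\infty$ | $k^{1-1/p}$ | $k^{1-1/p}$ |
| sum of the $h$ largest costs | $\max\{h,k/h\}$ | $\max\{\sqrt k,k/h\}$ |

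In the first row $\gamma=\sqrt k$, and the two terms in $\rho_R$ balance at $q=k^{1-p/2}$. For $p=\infty$ the theorem recovers Levin's bounds only up to logarithms.

No symmetric norm is much easier than $\ell_2$, because $\rho_D\ge\rho_R\ge q_0:=\lfloor\sqrt k\rfloor$. Indeed, if $\gamma\ge\phi(q_0)$, take $q=q_0$. Otherwise the $r$ attaining $\gamma$ is smaller than $q_0$, and $q=r$ gives $\sqrt{kr}$.

**Paper outline.** Section 2 treats deterministic algorithms. It analyzes a version of single linkage that sets expensive groups aside, and then proves the lower bound. Section 3 treats randomized algorithms in the same order. There we stop single linkage early and cover the remaining elements by a sampling procedure. Theorem 1 follows from Theorems 5, 6, 14 and 15. Section 4 lists open questions.

## 2 Deterministic algorithms for the $k$ min-norm problem

We begin with facts used throughout. Let $v_1\ge\dots\ge v_k\ge0$. Zeroing all but the first $j$ entries and averaging over their permutations gives

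$$v_1+\dots+v_j\le \frac{j}{\phi(j)}\|v\|. \tag{1}$$

The function $\phi$ is nondecreasing, and (1) shows that $\phi(x)/x$ is nonincreasing. In particular, $\phi$ is subadditive. For an integer $j$ we also have

$$0\le v_i\le a\ \text{ for all } i,\quad \sum_i v_i\le ja\quad\Longrightarrow\quad\|v\|\le a\phi(j), \tag{2}$$

since $v/a$ is a convex combination of zero-one vectors with at most $j$ ones.

The function $d(u,v)=c(\{u,v\})$ is a pseudometric, and the diameter of a set is at most its cost. The distance between two sets is the least distance between their elements. A set is *$\epsilon$-connected* if its pairs at distance at most $\epsilon$ form a connected graph on it.

**Lemma 2** *If $A_1,\dots,A_m$ cover an $\epsilon$-connected set $C$ and each of them meets $C$, then $c(\bigcup_iA_i)\le\sum_i c(A_i)+(m-1)\epsilon$.*

**Proof.** The sets can be ordered so that each one after the first is within distance $\epsilon$ of an earlier one. Add them in this order, applying Property 3 to a linking pair and then to the new set. ■

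Let $\Delta$ be the largest diameter of an optimal cluster. Then $\Delta\le OPT\le n\Delta$. If $\Delta=0$, the classes of the relation $d=0$ form an optimal solution. Otherwise one of the numbers $2^id(u,v)$, with $0\le i\le\lceil\log_2n\rceil$, lies in $[OPT,2\,OPT]$. Our algorithms try all these guesses, stop any run that exceeds the time bound for a correct guess, and return the best feasible output.

We may therefore scale $c$ so that $1/2\le OPT\le1$. Let $O_1,\dots,O_k$ be the optimal clusters in nonincreasing order of cost. For a positive integer $q$ put $\epsilon_q=1/\phi(q)$ and $B_q=q\epsilon_q\ge1$. By (1),

$$c(O_j)\le\epsilon_q\ \ (j\ge q),\qquad \sum_{j\le q}c(O_j)\le B_q,\qquad B_{2q}\le2B_q. \tag{3}$$

**Algorithm 3**

1. Make every element an *active group*.
2. For $q=2^{\lfloor\log_2k\rfloor},\dots,4,2,1$, perform phase $q$:

   (a) *Freeze* every active group of cost greater than $6B_q$. A frozen group is never active again.

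   (b) While two active groups are within distance $\epsilon_q$, merge them, and freeze the union if its cost exceeds $6B_q$.
3. Return all frozen and active groups.

A frozen group *exhausts* $O_j$ if it meets $O_j$ and no element of $O_j$ is active after it is frozen. Each cluster is exhausted at most once.

**Lemma 4** *A group frozen in phase $q$ costs at most $13B_q$ and exhausts more than $q$ optimal clusters. Hence the costs of the groups frozen in this phase have norm at most $13B_q\phi(k/q)$.*

**Proof.** A group frozen in step (a) costs at most $6B_{2q}\le12B_q$. A group frozen in step (b) costs at most $12B_q+\epsilon_q\le 13B_q$.

Throughout phase $q$, each $O_j$ with $j>2q$ meets at most one active group. In the first phase there is no such $j$. Every later phase begins with the active groups more than $\epsilon_{2q}\ge c(O_j)$ apart, and merging and freezing preserve the claim.

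Let $C$ be frozen in phase $q$, and suppose it meets $m$ clusters of index greater than $2q$. It exhausts all of them. Since $C$ is $\epsilon_q$-connected, Lemma 2 and (3) give

$$6B_q<c(C)\le B_{2q}+2q\epsilon_q+2m\epsilon_q\le4B_q+2m\epsilon_q.$$

Thus $m>q$, and at most $k/q$ groups are frozen in the phase. ■

**Theorem 5** *Algorithm 3 is an $O(\rho_D\log k)$-approximation algorithm.*

**Proof.** At the end the active groups are more than $\epsilon_1=1$ apart. So no optimal cluster meets two of them, and no exhausted cluster meets any. Hence there are at most $k$ groups in all. Each phase contributes at most $13\rho_D$ to the norm. The final active groups contribute at most $6\phi(k)\le6\rho_D$. ■

Our two lower bounds share the following setup. If $f\ge0$ is monotone and subadditive, then setting $c(S)=f(S)$ for $|S|\ge2$, and $c(S)=0$ otherwise, gives Properties 1–3.

Replacing $q\ge2$ by $\lfloor q/2\rfloor$ decreases its term in $\rho_D$ or $\rho_R$ by a factor of at most 3. So fix $q\le k/2$ whose term is within a factor 3 of the relevant maximum. Let $n=k^8$ and $\alpha=k/(20n)$. Independently, put each element in a set $Z$ with probability $\alpha$, and otherwise in a uniformly random one of $R_1,\dots,R_q$. With probability at least $9/10$ we have $|Z|\le k/2$. In that case the sets $R_j$ and the singletons of $Z$ form a feasible solution.

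Let $H=\sum_{i\le k}1/i$. For every feasible partition there is an $i\le k$ such that

$$i\text{ of its clusters have size at least } n/(iH). \tag{4}$$

Otherwise the sorted sizes would sum to less than $n$. Finally, considering $i\ge k/q$ and $i<k/q$ separately gives

$$\phi(i)\,(q+k/i)\ge q\,\phi(k/q). \tag{5}$$

**Theorem 6** *Let $Q\ge k$. A deterministic algorithm that makes at most $Q$ calls to $c$ on instances with $n=k^8$ has ratio $\Omega(\rho_D/(\log k\log Q))$.*

**Proof.** Put $M=Q+k+1$, $t=\ln(4M)$, and $g(S)=\alpha|S|+\min\{|S|/2,q\}$. Run the algorithm on the instance defined by $f_0=t+g$. Let $\mathcal F$ consist of $E$ and all nonempty sets that the algorithm queries or returns. Then $|\mathcal F|\le M$.

Give each $A\in\mathcal F$ the price $f_0(A)$, and each $R_j$ the price $3t+2$. Let $f(S)$ be the least total price of a cover of $S$ by these sets. This function is monotone and subadditive. We show that with probability at least $8/9$ it agrees with $f_0$ on $\mathcal F$.

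Fix $A,A_1,\dots,A_a\in\mathcal F$ and $J\subseteq\{1,\dots,q\}$ such that the sets $A_i$ and $R_j$, $j\in J$, have total price less than $f_0(A)$. Let $U=A\setminus\bigcup_iA_i$. Subadditivity of $g$ gives

$$g(U)>(a-1)t+(3t+2)|J|.$$

If $J=\emptyset$, these sets cannot cover $A$, since that would require $U=\emptyset$ and $a\ge1$. If $J\ne\emptyset$, they cover $A$ with probability

$$\big((1-\alpha)|J|/q\big)^{|U|}\le e^{-g(U)+2|J|}\le e^{-t(a+1+|J|)}.$$

For the first inequality, use $q\le2|J|$ when $|J|\ge q/2$, and $|J|/q\le e^{-1/2}$ otherwise. For given $a$ and $|J|$ there are at most $M^{a+1+|J|}$ choices. So the probability of any disagreement is at most $\sum_{a\ge0,\,j\ge1}4^{-(a+1+j)}=1/9$.

Choose an outcome with no disagreement and with $|Z|\le k/2$. On this instance the algorithm repeats its run on $f_0$. By (4) and (5), its solution has norm at least

$$\phi(i)\left(\frac{k}{20iH}+q\right)\ge\frac{q\,\phi(k/q)}{20H}.$$

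The optimum is at most $(3t+2)\phi(q)$. ■

## 3 Randomized algorithms for the $k$ min-norm problem

The phases of Algorithm 3 with large $q$ already cost $O(\rho_R)$ each. We keep them and replace the others. After two tools, we describe the remaining instance, cover it cheaply by $O(k)$ sets, and then bring the number of clusters down to $k$.

### 3.1 Two tools

Let $f$ be a monotone function on the subsets of a set $V$ of size $N$, with $f(\emptyset)=0$. For $\pi>0$, call a nonempty set $R\subseteq V$ *$\pi$-cheap* if

$$f(S\cup T)\le f(S)+\pi\left(\frac{|R|}{\sqrt N}+|T|\right)\qquad\text{for all }S\subseteq V,\ T\subseteq R.$$

The first tool combines a greedy process on the multilinear extension, in the spirit of [3], with the argument behind the $O(\sqrt N)$ bound on the total influence of a monotone Boolean function [11].

**Lemma 7** *There is a randomized procedure that, given $f$, $\pi$ and $1\le m\le N$, either fails or returns a set $S$ with $|S|=\lceil m/16\rceil$ and $f(S)\le360\pi m$. If a $\pi$-cheap set of size $m$ exists, it fails with probability at most $\zeta$. It runs in time polynomial in $N$ and $\log(1/\zeta)$.*

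**Proof.** Scale so that $\pi=1$. Replace $f$ by $\min\{f,361N\}$. This preserves cheapness and does not change which outputs are acceptable. Let $F(x)$ be the expectation of $f$ on a random set that contains each $v$ independently with probability $x_v$. Put

$$G(x)=F(x)-\sum_vx_v,\qquad b=m/\sqrt N,\qquad \delta=1/(2N).$$

Start at $x=0$. A coordinate is *open* if $x_v<1/4$, and a *step* increases $\sqrt{x_v}$ by $\delta$ for one open coordinate. No coordinate ever exceeds $1/4$. While $\sum_vx_v<m/8$, estimate the value of $G$ after each possible step to within $\delta b/(2\sqrt m)$, and take the step with the least estimate. There are at most $N^2$ steps. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\zeta/2$.

Let $R$ be cheap and of size $m$. Define

$$g(S)=\min_{T\subseteq R}\{f(S\setminus T)+|T|\},\qquad \xi=f-g.$$

Cheapness gives $0\le\xi\le b$. Also $g(S\cup\{v\})\le g(S)+1$ for $v\in R$. Writing $\Xi$ for the multilinear extension of $\xi$, we obtain $\partial_vG\le\partial_v\Xi$ for all $v\in R$.

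The functions $(1_{v\in S}-x_v)/\sqrt{x_v(1-x_v)}$, for $x_v>0$, are orthonormal and have mean zero. Bessel's inequality gives

$$\sum_v x_v(1-x_v)(\partial_v\Xi)^2\le\operatorname{Var}\xi\le b^2/4.$$

While the process runs, more than $m/2$ coordinates of $R$ are open. One of them therefore satisfies $\sqrt{x_v}\,|\partial_v\Xi|\le b/\sqrt m$. The function $G$ is linear in $x_v$, and $|\partial_v\Xi|\le b$. So a step on this coordinate increases $G$ by at most

$$(2\delta\sqrt{x_v}+\delta^2)\,|\partial_v\Xi|\le3\delta b/\sqrt m.$$

The step actually taken increases $G$ by at most $4\delta b/\sqrt m$.

At the end $\mu=\sum_vx_v$ lies in $[m/8,m]$. The number of steps is $\sum_v\sqrt{x_v}/\delta\le\sqrt{Nm}/\delta$. Hence $G(x)\le4m$ and $F(x)\le5m$.

Now sample $S$ from $x$. By the Paley–Zygmund inequality, $|S|\ge m/16$ with probability at least $\mu/(4(\mu+1))\ge1/36$. By Markov's inequality, $f(S)>360m$ with probability at most $1/72$. Repeat $O(\log(2/\zeta))$ times, and trim a successful sample to the required size. ■

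The second tool orders a metric space so that an unknown clustering, after some merging, consists of few intervals.

**Lemma 8** *Given a finite pseudometric space $X$, one can compute in polynomial time a linear order with the following property. Let $X_1,\dots,X_\ell$ be any partition of $X$, and let $\Delta_i\ge\operatorname{diam}X_i$. Color the classes so that $X_i$ and $X_j$ have the same color whenever $d(X_i,X_j)\le4\min\{\Delta_i,\Delta_j\}$. Then the color changes at most $8\ell$ times along the order.*

**Proof.** List the points by Gonzalez's farthest-first rule [6]. Let $a(u)$ be the distance from $u$ to the earlier points, with $a=\infty$ for the first point. The values $a(u)$ are nonincreasing, and distinct points satisfy $d(z,z')\ge\min\{a(z),a(z')\}$.

The *parent* of $u$ is a nearest earlier point. Join $u$ to the most recent earlier point with the same parent, or to its parent if there is no such point. This gives a tree of maximum degree 3. Output a depth-first preorder of it. The paths between consecutive points use each edge at most twice, so it suffices to show that at most $4\ell$ edges join different colors.

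At most $3\ell$ edges touch the earliest point of a class. Consider any other edge, joining $u$ to an earlier point $v$. Write $\Delta(u)$ for the bound of the class of $u$. Then $a(u)\le\Delta(u)$ and $a(u)\le a(v)\le\Delta(v)$.

If $v$ is the parent of $u$, then $d(u,v)=a(u)$ and the colors agree. Otherwise $d(u,v)\le a(u)+a(v)\le2\Delta(v)$, so the colors agree unless $a(v)>3\Delta(u)$. Call $u$ *exceptional* in this last case.

Suppose that a class with bound $\Delta$ has two exceptional points, $u$ and a later $u'$. Their parents $z,z'$ satisfy $a(z),a(z')>3\Delta$ and $d(z,z')\le3\Delta$. Hence $z=z'$. So $u'$ is joined to a point $v'$ that is $u$ or comes after $u$. This gives $a(v')\le a(u)\le\Delta$, a contradiction. There are therefore at most $\ell$ exceptional points. ■

### 3.2 The instance left by the early phases

Let $r$ attain the minimum defining $\gamma$. Let $q\le k$ be the largest power of two with $\phi(k/q)\ge\gamma$. It exists because $\gamma\le\phi(k)$. Through Section 3.4 we use the parameters

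$$s=k/q,\qquad \tau=\epsilon_q,\qquad B=B_q,\qquad \eta=1/\phi(\max\{q,s\}),$$

$$\beta=20B\log_2(2k),\qquad \Lambda=\beta\sqrt{k/r}.$$

By the choice of $q$, either $s<2$ or $\phi(s/2)<\gamma$. Since $\gamma\ge\sqrt{k/r}\ge1$, we have

$$\phi(r)\le\gamma\le\phi(s)\le2\gamma,\qquad B\gamma\le\rho_R,\qquad \eta\le\min\{\tau,\sqrt{r/k}\}. \tag{6}$$

Run Algorithm 3 through phase $q$. The frozen groups become clusters of the output. Every executed phase $q'$ has $\phi(k/q')\le2\gamma$, so by Lemma 4 the frozen groups contribute $O(\rho_R\log k)$ to the norm.

Call the remaining active groups *islands*, and let $E'$ be their union. We may assume that $E'\ne\emptyset$. Islands are $\tau$-connected, lie more than $\tau$ apart, and cost at most $6B$ each. Let $k'$ be $k$ minus the number of frozen groups. Replace each $O_j$ by $O_j\cap E'$, keeping its index and discarding it if it is empty. The bounds (3) still hold, and by Lemma 4 at most $k'$ clusters remain.

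Call $O_j$ *big* if $j\le q$, *medium* if $q<j\le s$, and *tiny* otherwise. A medium cluster costs at most $\tau$, so it lies in one island. A *cell* is a maximal $\eta$-connected subset of $E'$. Each cell lies in one island. A tiny cluster costs at most $\eta$, so it lies in one cell.

**Lemma 9** *One can compute a partition $\mathcal D$ of $E'$ into at most $k'$ unions of islands, each of cost at most $13B$.*

**Proof.** Start with the islands as active groups. While two active groups are within distance 1, merge a closest pair, and set the union aside if it costs more than $2B$. Let $\mathcal D$ consist of all the resulting groups. Each costs at most $12B+1\le13B$.

The merging distances are nondecreasing and exceed $\tau$. So a group formed at distance $\epsilon$ is $\epsilon$-connected. If every cluster it meets costs at least $\epsilon$, then these clusters are big, and Lemma 2 bounds its cost by $2B$.

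A group that is set aside therefore meets a cluster of cost less than $\epsilon$. That cluster meets no other active group, so the group exhausts it. At the end no cluster meets two active groups. Hence $|\mathcal D|\le k'$. ■

A member of $\mathcal D$ is *bad* if it contains a medium cluster. At most $s$ members are bad. The algorithm does not know which.

Order the islands by applying Lemma 8 to one representative of each. Inside each island, order the cells by applying Lemma 8 to one representative of each cell. This orders all the cells. A *gap* is a pair of consecutive cells, and a *block* is a union of consecutive cells. A block contains the gaps between its own cells.

**Lemma 10** *There exist*

- *at most $28k$ gaps, called breaks,*
- *nonempty sets of total cost at most $\beta$, called zones, and*
- *nonnegative charges on the cells, of total at most $4\sqrt{kr}$,*

*with the following property. Every block $A$ that contains no break costs at most $\beta$, and satisfies one of the conditions below, where $w(A)$ is its total charge.*

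*(i) $A$ lies in a bad member of $\mathcal D$.*

*(ii) $c(A)\le w(A)$.*

*(iii) For some zone $P$, we have $c(X\cup A)\le c(X)+w(A)$ for all $X\supseteq P$.*

**Proof.** *Charges.* If a cell $C$ contains $a(C)$ tiny clusters, let $w(C)=4\eta\,a(C)$. By (6) the total is at most $4\sqrt{kr}$.

*Zones.* Join two big clusters if they are within distance $3\tau$, and call the union of a connected component a *region*. The *mass* of a union of big clusters is the sum of $c(O_j)+3\tau$ over them. A region costs at most its mass. Each region has mass at least $3\tau$, and the total mass is at most $4B=4q\tau$.

Begin with the regions as zones, and apply the following rules for as long as possible.

- Merge two zones whose distance is at most four times the smaller of their masses.
- Suppose a cell $C$ meets no medium cluster, and the zones it meets have masses $b_1\ge\dots\ge b_m$ with $m\ge2$. If $2\eta\,a(C)\le b_2+\dots+b_m$, merge these zones.

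By Lemma 2, the second rule increases the total cost of the zones by at most $2\eta\,a(C)+(m-1)\eta$. So under either rule, the increase is at most four times the mass of the merged zones other than a heaviest one. Each time a region belongs to one of those lighter zones, the mass of its zone at least doubles. This happens at most $\log_2(2k)$ times. The final zones therefore cost at most $4B+16B\log_2(2k)\le\beta$ in total.

Consider a cell $C$ that meets no medium cluster. If it meets no zone, Lemma 2 gives (ii). Otherwise let $P$ be a heaviest zone that it meets, and let $X\supseteq P$. Apply Lemma 2 to $X$ and the clusters outside $P$ that meet $C$. Since the second rule no longer applies,

$$c(X\cup C)\le c(X)+2\eta\,a(C)+b_2+\dots+b_m\le c(X)+w(C).$$

So $C$ satisfies (iii).

*Breaks.* Call an island or a cell *clean* if it meets only big clusters. It then lies in one region. In each application of Lemma 8, group the representatives as follows. Those in a common region form a class, whose bound is the mass of the region and whose color is its zone. Every other representative forms a class with bound zero and a color of its own. The first merging rule makes this coloring admissible.

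Among the island representatives there are at most $k$ classes, and at most $k$ islands are not clean. Put a break between consecutive islands unless both are clean and lie in the same zone. This gives at most $8k+2k$ breaks.

Next let $I$ be an island with no medium cluster and with $m\ge1$ tiny clusters. Since $I$ is $\tau$-connected, each region meeting $I$ is within distance $\tau$ of a tiny cluster in $I$. Two distinct regions cannot be this close to the same tiny cluster, as they would be within $3\tau$ of each other. So the cell representatives of $I$ form at most $2m$ classes. Put a break between consecutive cells of $I$ unless both are clean and lie in the same zone. This gives at most $16m+2m$ breaks in $I$, and at most $18k$ over all such islands.

Let $A$ be a block with no break. If $A$ meets two islands, it lies in a zone. If it lies in one island, then that island contains a medium cluster, or $A$ lies in a zone, or $A$ is a single cell that meets no medium cluster. In each case one of (i)–(iii) holds. Since $A$ lies in an island or in a zone, it costs at most $\beta$. ■

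### 3.3 A cover by $O(k)$ sets

We cut the order into $O(k)$ blocks and try to cover them greedily. When this fails, most of the uncovered blocks contain breaks, and we use that information to cut again. The reweighting follows Clarkson's method [5].

We make polynomially many calls to Lemma 7, each with $\zeta=2^{-n}/\mathrm{poly}(n)$. From now on we assume that every call for which a cheap set of the given size exists succeeds. Put

$$\pi(u)=\frac{32\sqrt{kr}}{u}+12\beta\sqrt{r/u}.$$

**Algorithm 11**

1. Give every gap weight 1.
2. Let $W$ be the total weight. Cut the order into at most $112k$ blocks, each containing gaps of total weight at most $W/(112k)$. Start a new cover, with all blocks uncovered.
3. While there are $u>0$ uncovered blocks, cover some of them as follows. If $u\le r$, make an uncovered block of cost at most $\beta$ into a *piece*. If $u>r$, make any one of these moves:

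   (a) *Reserve* a member of $\mathcal D$ that contains at least $u/(8s)$ uncovered blocks.

   (b) Make an uncovered block of cost at most $\pi(u)$ into a piece.

   (c) Split the uncovered blocks into $r$ families of size at most $2u/r$. For each family $V$, each $h\in E'$ and each $m\le|V|$, apply Lemma 7 to $f(S)=c(\{h\}\cup\bigcup S)$ with $\pi=\pi(u)$. Take one returned set $S$ and make $\bigcup S$ a piece.
4. If all blocks are covered, stop. If no move is found, double the weights of the gaps inside the uncovered blocks and return to step 2.

For step 2, scan the order and cut at a gap whenever including it would exceed the limit. Each finished block and its cut gap together weigh more than the limit, so there are fewer than $112k$ cuts.

**Lemma 12** *Algorithm 11 stops after $O(k\log n)$ rounds. It covers $E'$ by $O(s\log k)$ reserved sets and at most $112k$ pairwise disjoint pieces. Each piece costs $O(\Lambda)$, and the pieces cost $O(r\Lambda)$ in total.*

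**Proof.** We first show that a move is found whenever at least $u/2$ uncovered blocks contain no break. For $u\le r$ this is immediate from Lemma 10.

Let $u>r$. At most $u/8$ blocks have charge greater than $\pi(u)$. So at least $u/8$ uncovered blocks of charge at most $\pi(u)$ satisfy the same condition of Lemma 10. Condition (i) allows move (a), and condition (ii) allows move (b).

For condition (iii), assign each of these blocks to a zone that witnesses it. Some family $V$ contains at least $u/(8r)$ of them. By averaging, there is a zone $P$ whose assigned blocks in $V$ form a nonempty set $R$ with

$$c(P)\le\frac{8r\beta}{u}|R|\le\pi(u)\frac{|R|}{\sqrt{|V|}}.$$

Take $h\in P$. Adding first $P$ and then the blocks of $T\subseteq R$ gives $f(S\cup T)\le f(S)+c(P)+\pi(u)|T|$. So $R$ is $\pi(u)$-cheap, and move (c) succeeds.

It follows that an unsuccessful round doubles the weights of more than $u/2$ breaks. It multiplies $W$ by at most $1+u/(112k)$. Consider the sum, over all breaks, of $\ln(\text{weight}/W)$. This sum is initially at least $-28k\ln n$ and is never positive. Each unsuccessful round increases it by at least $(u/2)\ln2-u/4>0.09$. This bounds the number of rounds.

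In the last round, each move (a) multiplies $u$ by at most $1-1/(8s)$. So $O(s\log k)$ sets are reserved. A piece made by move (b) or (c) has at most $2u/r$ blocks and costs $O(\pi(u))$ per block. Its cost is therefore $O(\Lambda)$. As $\pi$ is decreasing, these pieces have total cost

$$O\Big(\sum_{u\le112k}\pi(u)\Big)=O\big(\sqrt{kr}\log k+\beta\sqrt{kr}\big)=O(r\Lambda).$$

There are at most $r$ other pieces, each of cost at most $\beta\le\Lambda$. ■

### 3.4 Returning to $k$ clusters

We now merge pieces while keeping every cost $O(\Lambda)$. Initially all pieces are *active*. Each active piece has one of its elements as a representative.

To *consolidate along* a set $X$, collect the active pieces whose representatives lie in $X$. While the costs of the collected pieces sum to at least $\Lambda$, remove a minimal subfamily with this property and retire its union as a *bundle*. The union of the collected pieces that are left, if there are any, is the *remainder*. By Property 3, each of these unions costs at most $c(X)$ plus the costs of its pieces.

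**Algorithm 13**

1. Perform the computations of Section 3.2, and run Algorithm 11.
2. While there are $k'+\nu$ active pieces with $\nu>r$, do the following.

   (a) If two representatives are within distance $\eta$, consolidate along this pair. The remainder becomes an active piece.

   (b) Otherwise, if some $D\in\mathcal D$ contains at least $\nu/(2s)$ representatives, consolidate along $D$ and retire the remainder.

   (c) Otherwise, split the representatives into $r$ families of size at most $113k/r$. For each family $V$, each representative $h$, and each $m\le\min\{\lceil\nu/r\rceil,|V\setminus\{h\}|\}$, apply Lemma 7 on $V\setminus\{h\}$ with $f(S)=c(S\cup\{h\})$ and $\pi=22B\sqrt{kr}/\nu$. For one returned set $S$, consolidate along $S\cup\{h\}$. The remainder becomes an active piece.
3. The active, retired and reserved sets cover $E'$. Call them *free*, and call all members of $\mathcal D$ *unused*. While the cover has more than $k'$ sets, find two free sets that meet the same unused $D$. Replace them by their union with $D$, which is not free. Mark $D$ as used, and discard every free set that is covered by the used members.
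4. Make the sets disjoint by deleting repeated elements. Return them together with the frozen groups.

**Theorem 14** *Algorithm 13 runs in polynomial time and, with high probability, returns an $O(\rho_R\log k)$-approximate solution.*

**Proof.** We first check that step 2(c) finds a set. In that case each tiny cluster has at most one representative, and the medium clusters have at most $\nu/2$ in total. Choose a *hub* among the representatives of each big cluster that has any. There are at most $k'$ clusters, so at least $\nu/2$ representatives lie in big clusters and are not hubs.

Some family $V$ contains at least $\nu/(2r)$ of these. By (3), there is a big cluster $O_j$ whose non-hub representatives in $V$ form a nonempty set $R$ with

$$c(O_j)\le 2rB|R|/\nu.$$

Since $c(O_j)\le B$, this remains true if a larger $R$ is trimmed to size $\lceil\nu/r\rceil$. Take $h$ to be the hub of $O_j$. Then $f(S\cup T)\le f(S)+c(O_j)$ for all $T\subseteq R$. As $2\sqrt{113}<22$, the set $R$ is $\pi$-cheap.

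Next we bound the costs in step 2. Each set $X$ along which we consolidate costs $O(\Lambda)$. In case (c) this follows from $m\le2\nu/r$. The sets used in case (a) cost at most $112k\eta=O(\sqrt{kr})$ in total. In case (c), $\nu$ falls by at least $|S|$, where $|S|\le\nu$, and

$$c(X)=O\big(B\sqrt{kr}\,|S|/\nu\big).$$

These costs sum to $O(B\sqrt{kr}\log k)=O(r\Lambda)$. Case (b) multiplies $\nu$ by at most $1-1/(2s)$, so it occurs $O(s\log k)$ times.

Consequently every active piece costs $O(\Lambda)$ at all times. Moreover, the pieces placed in retired sets and the pieces active at the end have total cost $O(r\Lambda)$. So there are $O(r)$ bundles, each of cost $O(\Lambda)$. A retired remainder costs at most $13B$ more than the sum of the costs of its pieces. Step 3 thus begins with at most $k'+O(r+s\log k)$ sets.

During step 3 every free set meets an unused member of $\mathcal D$. The number of sets that are not free equals the number of used members. As $|\mathcal D|\le k'$, the free sets outnumber the unused members while the loop runs, and the required pair exists. Each iteration reduces the number of sets, so there are $O(r+s\log k)$ iterations. Each final set consists of at most two earlier sets and at most one further member of $\mathcal D$.

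The output is therefore feasible. Its cost vector on $E'$ is dominated by the sum of two vectors. The first has entries $O(\Lambda)$ and sum $O(r\Lambda)$. The second has $O(r+s\log k)$ nonzero entries, each $O(B)$. By (2) and (6), the norm is

$$O\big(\Lambda\phi(r)+B\phi(r)+B\phi(s)\log k\big)=O(B\gamma\log k)=O(\rho_R\log k).$$

The frozen groups add $O(\rho_R\log k)$. ■

### 3.5 Lower bound for randomized algorithms

We use the indistinguishability method, as in [12]. In our construction each of the $q$ planted clusters hides a share of the fluctuation in $|S\cap Z|$, and these shares add up.

**Theorem 15** *Let $Q\ge k$. For every randomized algorithm that makes at most $Q$ calls to $c$ on instances with $n=k^8$, there is such an instance on which its ratio is $\Omega(\rho_R/(\log k\log Q))$ with probability at least $4/5$.*

**Proof.** Use $q$, $\alpha$ and the random sets $Z,R_1,\dots,R_q$ defined before Theorem 6. Put

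$$t=\ln(20k(Q+k)),\qquad\sigma=3\sqrt t,\qquad\delta=\sqrt t/k^2,\qquad\psi(x)=\min\{x/q,\sqrt x\}.$$

The function $\psi$ is nondecreasing, concave and $(1/q)$-Lipschitz, with $\psi(0)=0$. It also satisfies $|\psi(x)-\psi(x')|\le2|\sqrt x-\sqrt{x'}|$. For a set $S$ write

$$y=\alpha|S|,\qquad z=|S\cap Z|,\qquad y_j=\frac{\alpha q}{1-\alpha}|S\cap R_j|.$$

Both $z$ and $y_j$ have mean $y$.

*A subadditive function.* With med denoting the median of three numbers, define

$$\xi_j(S)=\min\big\{y_j,\ \operatorname{med}\big(2\sigma,\ \psi(y_j)-\psi(z)+3\sigma,\ 4\sigma\big)\big\}.$$

Let $g_j=\psi(z)+\xi_j$ and $g=\sum_jg_j$. Moving $\psi(z)$ inside the minimum and the median shows that $g_j$ is nondecreasing in both $z$ and $y_j$. So $g$ is monotone.

Each $\xi_j$ is subadditive. If $\xi_j(S)$ and $\xi_j(S')$ are both at least $2\sigma$, this follows from $\xi_j\le4\sigma$. Otherwise, say, $\xi_j(S)<2\sigma$, so that $\xi_j(S)=y_j(S)$. Since $\xi_j$ is nonincreasing in $z$ and 1-Lipschitz in $y_j$, we get $\xi_j(S\cup S')\le\xi_j(S')+y_j(S)$. The function $S\mapsto\psi(z)$ is subadditive too, and hence so is $g$. Also $g(R_j)\le4\sigma$.

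*Typical sets.* Call $S$ *typical* if $|\sqrt z-\sqrt y|\le\sqrt t$ and $|y_j-y|\le\delta$ for all $j$. The Chernoff bound, together with $a\ln(a/y)-a+y\ge(\sqrt a-\sqrt y)^2$, shows that the first condition fails with probability at most $2e^{-t}$. Each $y_j$ is a sum of at most $n$ independent terms in $[0,k^2/n]$. By Hoeffding's inequality its condition fails with probability at most $2e^{-2t}$. So a fixed set is atypical with probability at most $2ke^{-t}$.

For typical $S$ we have $|\psi(y_j)-\psi(z)|\le\sigma$, and therefore

$$g_j(S)=\min\{\psi(z)+y_j,\ \psi(y_j)+3\sigma\}.$$

We compare $g$ with the following function, which depends only on $|S|$:

$$g_0(S)=q\min\{\psi(y)+y,\ \psi(y)+3\sigma\}.$$

If $y\ge5\sigma$, all these minima are attained by their second terms, and $|g-g_0|\le\delta$. If $y<5\sigma$, then $z\le2y+2t$, and

$$|g-g_0|\le|z-y|+q\delta\le5\sigma+2t+\sqrt t\le18t.$$

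*The instance.* Put $\Gamma=18t$ and

$$f=\operatorname{med}(g+2\Gamma,\ g_0+3\Gamma,\ g+4\Gamma).$$

This function is monotone. It is subadditive because

$$f(S\cup S')\le g(S)+g(S')+4\Gamma\le f(S)+f(S').$$

It equals $g_0+3\Gamma$ on every typical set, and $f(R_j)\le84t$.

Fix the coins of the algorithm, and run it on the instance defined by $g_0+3\Gamma$. It queries or returns at most $Q+k$ sets. With probability at least $4/5$, all of them are typical and $|Z|\le k/2$. In that event the algorithm behaves identically on $f$, and $OPT\le84t\,\phi(q)$.

By (4), for some $i$ the algorithm returns $i$ clusters with $y\ge k/(20iH)$. Using (5) and the definition of $\gamma$, its solution has norm at least

$$\frac{\phi(i)}{20H}\Big(\min\{k/i,\ q\sqrt{k/i}\}+q\Big)\ \ge\ \frac{q}{20H}\min\{\phi(k/q),\gamma\}.$$

The ratio is therefore $\Omega(\rho_R/(tH))$. Averaging over the coins gives a single instance as claimed. ■

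## 4 Concluding remarks

Up to logarithmic factors, the approximability of generalized $k$-clustering is determined by the values of the norm on zero-one vectors. We have not determined the logarithmic factors themselves.

Our hard instances have $k^8$ elements, and their costs come from general subadditive functions. It would be interesting to find the optimal ratios when $n=O(k)$, and when the cost of a set with at least two elements is given by a monotone submodular function. In either setting, one may ask whether the local maximum at $p=\sqrt2$ persists.
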